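# How Much Fresher Than a Lock Can a Forwarder Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ramani, Chen and Yates compared Read-Copy-Update (RCU) and the Readers-Writer Lock (RWL) by the age of the updates that a forwarder delivers to a mobile terminal. We bound what any other primitive with the same read and write speeds can gain in their model. The model has one reader, one writer, exponential operation times and no address cache. Let $\sigma$ be the ratio of read speed to write speed, and let $\Delta^*$ be the least average age of any primitive, measured in mean write times. If the RWL reader keeps resending its latest update, its average age is at most $(1+1/\sigma)\Delta^*+6/\sigma$ for every sequence of moves chosen independently of the system's randomness. No causal primitive that runs its reads to completion has a smaller factor than $1+1/\sigma$. Under Poisson moves, the unmodified RWL has worst-case ratio exactly $1+1/\sigma+1/\beta$, where $\beta$ is the normalized app update rate. Under the same moves, RCU and its immediate-retry variants have age at least quadratic in the move rate, while the age under a lock is linear.

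## I. Introduction

A status update is useful only while it is recent. When its destination is mobile, timely delivery depends on a second stream of updates that tells the network where the destination is. The two streams meet in the shared memory of a forwarder, where one thread writes addresses and another reads them. A synchronization primitive decides which thread waits for the other.

The cost of this waiting can be measured by the Age of Information (AoI) [2]. If the newest update at the terminal at time $t$ was generated at time $u(t)$, the age is $\Delta(t)=t-u(t)$. Ramani, Chen and Yates [1] introduced this forwarding problem and numerically evaluated the average age under RCU and RWL for Poisson moves. They found that the better choice depends on the read speeds and the move rate.

A comparison of two designs does not show how good either one is. Under RWL, a read that is certain to return an outdated address blocks the write that would correct it. Under RCU, the reader fetches addresses that are already being replaced. A third design might avoid both losses, and bursts of moves might make both much larger than a Poisson model suggests.

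In this work we compare against all primitives and allow arbitrary moves. A lock whose reader resends its latest update turns out to have the best possible competitive factor among causal primitives that cannot interrupt a read. Extra copies of the table and a writer that never waits do not improve this factor.

## II. System Model

### A. Forwarding to a Mobile Terminal

We use the system of [1]. A terminal moves at times $0=t_0<t_1<\cdots$, each time to a new address. We call this sequence the *trajectory*. Each move instantly produces a location update at a writer, which stores addresses in the Forwarder Information Base (FIB). App updates for the terminal arrive fresh at a reader.

A *primitive* is any rule for starting and abandoning reads and writes and for storing app updates. It may keep any number of copies of the FIB, subject to three constraints.

1. At most one read and one write are in progress. An address can be written only after its location update arrives.
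2. A read returns an address whose write was complete when the read began.
3. An app update is sent only when a read completes, and only to the returned address. It is delivered at once if that address is current, and is lost otherwise.

### B. Model Assumptions

Time is measured in mean write times. Writes are exponential with rate $1$, reads are exponential with rate $\sigma$, and app updates form a stationary Poisson process of rate $\beta$. We write

$$r=\frac1\sigma,\qquad \ell=\frac1\beta,\qquad \theta=\frac1{1+r},\qquad \varepsilon=1-\theta=r\theta .$$

We generate operation times from a *write clock* and a *read clock*, which are Poisson processes of rates $1$ and $\sigma$. An operation in progress ends at the next tick of its clock. The clocks and the app arrivals are independent.

The trajectory is any deterministic or random sequence that is independent of these three processes and has finitely many moves in each bounded interval. The case studied in [1] is a Poisson trajectory of rate $\rho$, written $\hat\rho$ there. For that case we set $\omega=\rho/(1+\rho)$.

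At time $0$ the terminal and the reader hold the latest app update. The average age of a primitive $P$ is

$$\Delta_P=\limsup_{T\to\infty}\frac1T\int_0^T \mathrm E[\Delta_P(t)]\,dt .$$

### C. Outline and Contributions

Section III describes the primitives and earlier work. Section IV identifies the least age $\Delta^*$ and proves three results.

- RWL with a resending reader has age at most $(1+1/\sigma)\Delta^*+6/\sigma$, and at most $(1+7/\sigma)\Delta^*$, on every trajectory (Theorem 2).
- The factor $1+1/\sigma$ is optimal among causal primitives that never abandon a read. If reads can start only at app arrivals and read completions, as in RCU, no finite factor is possible (Theorem 3).
- On Poisson trajectories, the worst-case ratio of RWL to $\Delta^*$ is exactly $1+1/\sigma$ with resending and exactly $1+1/\sigma+1/\beta$ without it (Theorem 4).

Section V evaluates these bounds, and Section VI states what remains open.

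## III. Overview of the Primitives

### A. Three Classes

A primitive is *causal* if its decisions depend only on the past and on private randomness. It is *non-interrupting* if it never abandons a read. We use two subclasses of the non-interrupting primitives.

- A *one-shot* primitive starts a read only when it holds an app update, and it holds none just after a read completes.
- A *non-waiting* primitive starts reads only at app arrivals or read completions. Its reader cannot be woken by the end of a write.

The RCU and RWL systems of [1] are both one-shot. RCU is also non-waiting, and so is any variant that validates a finished read and retries immediately.

### B. Readers-Writer Lock (RWL)

The RWL of [1] has five states:

- **State 0:** The forwarder is idle.
- **State 1:** The writer holds the lock.
- **State 2:** The writer holds the lock and the reader waits.
- **State 3:** The reader is reading the current address.
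- **State 4:** The reader is reading an outdated address and the writer waits.

A move causes $0\to1$ or $3\to4$. A write tick causes $1\to0$ or $2\to3$. An app arrival replaces any held update and causes $0\to3$ or $1\to2$. A read tick causes $4\to1$, or $3\to0$ with a delivery.

We write $\mathrm{RWL}^+$ for the same lock with a reader that keeps its latest app update and requests a new read whenever one ends. Only states $2,3,4$ remain. A read tick now causes $4\to2$, or $3\to3$ with a delivery. This is also the chain obtained from RWL as $\beta\to\infty$.

### C. Abort-and-Retry (AR)

Call a time *valid* if the write clock has ticked since the last move. Under AR, every move aborts the current read and starts a write. At valid times, the reader reads repeatedly and sends the latest app update. AR therefore delivers at every valid read tick. We denote its age process by $\Delta^*(t)$ and its average age by $\Delta^*$.

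AR requires the writer to stop the reader in the middle of an operation, which neither RCU nor RWL provides.

### D. Background

RWL goes back to [3], RCU to [4], and retrying an invalidated read to [5]. Work following [1] includes a testbed comparison [6], the memory footprint of RCU [7], and policies for sampling a shared memory [8]. We know of no earlier guarantee for either primitive relative to all others, or for arbitrary moves.

Theorem 1 below only fixes the benchmark. It uses the standard coupling for exponential servers, as in [9]. Under Poisson moves, AR is a preemptive queue with an on-off server, a type of system studied in [10].

Competitive ratios with an additive constant come from online algorithms [11]. Competitive analysis was applied to AoI scheduling over adversarial channels in [12]. The effect of independent thinning on age is bounded by a Cauchy–Schwarz argument in [13]. The deliveries missed by a lock are not independent, since a stale read carries over from one move to the next. We control this dependence with a quadratic storage function, in the manner of [14].

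## IV. AoI Evaluation Using Waiting Times

### A. Overview and Benchmark

Let $V(s)$ be the time from $s$ until the terminal first holds an update generated after $s$. Measuring the set of pairs $s<t$ with $V(s)>t-s$ in two ways gives

$$\int_0^T\min\{\Delta(t),t\}\,dt=\int_0^T\min\{V(s),T-s\}\,ds. \tag{1}$$

Average age can thus be computed as an average waiting time.

**Theorem 1.** *On every trajectory, every primitive satisfies $\Delta_P(t)\ge\Delta^*(t)$ for all $t$. For Poisson moves,*

$$\Delta^*=\ell+r+\rho r+\omega . \tag{2}$$

*Proof.* Any delivery occurs at a valid read tick. AR delivers the newest update at every such tick, which proves the first claim.

For Poisson moves, let $U$ be the mean time from a valid time to the next delivery. Then $(\sigma+\rho)U=1+\rho(1+U)$, so $U=r+\rho r$. An invalid time has stationary probability $\omega$ and adds a mean wait of $1$. Adding the mean time $\ell$ to the next app arrival gives (2). ∎

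Our main result compares the lock with this benchmark.

**Theorem 2.** *For all $\sigma,\beta>0$ and every trajectory,*

$$\Delta_{\mathrm{RWL}^+}\le\Big(1+\frac1\sigma\Big)\Delta^*+\frac6\sigma
\qquad\text{and}\qquad
\Delta_{\mathrm{RWL}^+}\le\Big(1+\frac7\sigma\Big)\Delta^* .$$

The proof occupies the next three subsections. We show that the waiting times of the lock obey the recursion of AR with one extra feedback term. We then bound the total effect of that term.

### B. RWL and AR: Framework

Fix a deterministic trajectory and a horizon $T$. Keep the moves before $T$ and set $t_N=T$. We call $[t_i,t_{i+1})$ *sojourn* $i$, and denote its length by $L_i$.

Let $X(t)$ be the time since the last delivery, counting time $0$ as a delivery. Under both $\mathrm{RWL}^+$ and AR, delivery times are independent of app arrivals. Hence $\mathrm E[\Delta(t)]=\ell+\mathrm E[X(t)]$.

Let $Y(t)$ be the time until the next delivery or until $T$, whichever comes first. Both $\int_0^TX$ and $\int_0^TY$ equal half the sum of the squared gaps into which the deliveries divide $[0,T]$. Denote the mean of this quantity by $J$ for $\mathrm{RWL}^+$ and by $J^*$ for AR.

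Let $W,R,R'$ be independent exponentials of rates $1,\sigma,\sigma$. Define the following functions of $\tau\ge0$:

$$\begin{aligned}
p&=\mathrm P(W+R\le\tau), & q&=1-p, & f&=\textstyle\int_0^\tau q,\\
\tilde p&=\mathrm P(W+R+R'\le\tau), & \chi&=p-\tilde p,\\
m&=\mathrm P(W\le\tau<W+R), & n&=1-e^{-(1+\sigma)\tau}.
\end{aligned}$$

A subscript $i$ on these functions means evaluation at $L_i$. We have $p'=\sigma m=\mathrm P(R\le\tau<R+W)$ and $\tilde p'=\sigma\chi$. It follows that

$$q=e^{-\tau}+m=e^{-\sigma\tau}+\sigma m,\qquad m\le r,\qquad f=1-e^{-\tau}+rp\ge p/\theta . \tag{3}$$

With $\Phi=\sum_i f_i\le T$, our goal is the finite-horizon bound

$$J\le(1+r)J^*+6r\Phi . \tag{4}$$

We need one inequality that holds for sojourns of every length.

**Lemma 1.** *For all $\tau>0$, $\ \dfrac1\chi\ge\dfrac1p+\dfrac{2\theta}{n}$.*

*Proof.* The density $\tilde p'(\tau)$ is $\sigma^2\tau^2$ times the integral of $e^{-\tau(s_1+\sigma s_2+\sigma s_3)}$ over the unit simplex. So $\tilde p'(\tau)/\tau^2$ is decreasing, and

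$$\tilde p\ge\tau\tilde p'/3=\sigma\tau\chi/3 .$$

Put $y=(1+\sigma)\tau/2$ and $x=|\sigma-1|\tau/2$. Averaging the two expressions for $q$ in (3) gives

$$q=e^{-y}\Big(\cosh x+y\,\frac{\sinh x}{x}\Big)\ge e^{-y}(1+y),$$

where $\sinh x/x=1$ at $x=0$.

Let $a_k=y^k/k!$. For $k\ge1$ we have $a_{2k+1}^2\le\frac43a_{2k}a_{2k+2}$, and hence $a_{2k+1}\le\frac13a_{2k}+a_{2k+2}$. Therefore

$$e^y-1-y\le\frac43a_2+\frac73\sum_{k\ge2}a_{2k}\le\sum_{k\ge1}\frac{4k}3a_{2k}=\frac{2y}3\sinh y .$$

Multiplying by $e^{-y}$ gives $p\le yn/3$. Combining the two bounds,

$$\frac1\chi-\frac1p=\frac{\tilde p}{p\chi}\ge\frac{\sigma\tau}{yn}=\frac{2\theta}n .\qquad∎$$

### C. RWL and AR: Transitions Across a Sojourn

For $t$ in sojourn $i$, let $\tau=t_{i+1}-t$. A dot denotes $d/d\tau$, and a superscript $+$ denotes the value at $t_{i+1}$.

**AR.** Let $G(t)$ be the mean of $Y(t)$ from an invalid time, and let $G(t)-D(t)$ be its mean from a valid time. Then

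$$\dot G=1-D,\qquad \dot D=\sigma(G-D)-D .$$

Here $G$ is continuous, $G(T)=0$, and $D=0$ at $\tau=0$. From an invalid time, delivery takes $W+R$ unless a move intervenes, so

$$G=f+qG^+,\qquad D=p+p'G^+ . \tag{5}$$

Let $G_i=G(t_i)$, and let $\pi^*(t)=1-e^{-(t-t_i)}$ be the probability that $t$ is valid. Averaging over validity, and summing (5) over sojourns, gives

$$J^*=\int_0^T(G-\pi^*D)\,dt,\qquad \sum_ip_iG_{i+1}=\Phi-G_0\le\Phi . \tag{6}$$

**RWL⁺.** Let $u_j(t)$ be the mean, starting from state $j$, of $Y(t)$ plus a terminal charge. The charge is $r$ if no delivery occurs by $T$ and a read is then in progress, and is zero otherwise. Then

$$\dot u_2=1+u_3-u_2,\qquad \dot u_3=1-\sigma u_3,\qquad \dot u_4=1+\sigma(u_2-u_4). \tag{7}$$

The functions $u_2$ and $u_4$ are continuous, with $u_2(T)=0$ and $u_4(T)=r$. Also $u_3=u_4$ at $\tau=0$. The coupling of Theorem 1 gives $u_2\ge G$.

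Set $B=u_4-r$, $H=u_4-u_3$ and $\delta=u_4-u_2$. By (7),

$$\dot B=\sigma(u_2-B),\qquad \dot H=\sigma(u_2-H),\qquad \dot\delta=H-(1+\sigma)\delta . \tag{8}$$

With the boundary values above, these equations show that $B,H,\delta\ge0$.

Unless a move intervenes, delivery takes $W+R$ from state 2 and $R+W+R'$ from state 4. Conditioning on the stage reached when the sojourn ends gives

$$\begin{aligned}
u_2&=f+e^{-\tau}u_2^++m\,u_4^+,\\
u_4&=f+r\tilde p+\sigma m\,u_2^++(e^{-\sigma\tau}+\chi)\,u_4^+ .
\end{aligned}$$

Define $F=\theta u_2+\varepsilon B$. Substituting, and using (3) and $\theta=\sigma\varepsilon$, we obtain

$$F=f+qF^++\varepsilon\chi B^+,\qquad \delta=rp+(e^{-\sigma\tau}-m)\,\delta^++\chi B^+ . \tag{9}$$

Thus $F$ follows the recursion (5) for $G$, with the feedback term $\varepsilon\chi B^+$.

At the moves, define

$$F_i=F(t_i),\qquad d_i=\max\{\delta(t_i)-r,\,0\},\qquad v_i=\chi_iB(t_{i+1}),\qquad Z_i=q_iF_{i+1}+\varepsilon v_i .$$

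These quantities are nonnegative, $F_N=d_N=0$, and

$$F_i=Z_i+f_i, \tag{10a}$$

$$F_{i+1}-Z_i=\theta p_i\,u_2(t_{i+1})+\varepsilon\tilde p_i\,B(t_{i+1})\ge0, \tag{10b}$$

$$v_i\le\chi_i\,(F_{i+1}+\theta d_{i+1}), \tag{10c}$$

$$d_i\le(1-n_i)\,d_{i+1}+v_i . \tag{10d}$$

Equations (10a) and (10b) follow from (9) and the definition of $F$. Inequality (10c) follows from $B=F+\theta(\delta-r)$.

For (10d), note that $m\ge\mathrm P(W\le\tau<R)=(1-e^{-\tau})e^{-\sigma\tau}$. Hence $e^{-\sigma\tau}-m\le1-n\le q$. Since $\delta^+\ge0$, (9) gives $\delta-r\le(1-n)(\delta^+-r)+\chi B^+$.

### D. RWL: Age Analysis for Arbitrary Moves

The leading parts of $J$ and $J^*$ are

$$S=\sum_if_i\Big(F_{i+1}+\frac{f_i}2\Big),\qquad S^*=\sum_if_i\Big(G_{i+1}+\frac{f_i}2\Big).$$

The next lemma is the source of the sharp factor.

**Lemma 2.** $S\le(1+r)S^*$.

*Proof.* Define $\zeta_0=0$ and $\zeta_{i+1}=q_i\zeta_i+f_i$. Unrolling (5) and (10a) and exchanging sums gives

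$$S^*=\sum_if_i\Big(\zeta_i+\frac{f_i}2\Big),\qquad S-S^*=\varepsilon\sum_i\zeta_iv_i . \tag{11}$$

Square the recursions for $\zeta_i$ and $F_i$ and sum over $i$. Using $\zeta_0=F_N=0$ and $Z_i\le F_{i+1}$, we get

$$\sum_i(1-q_i^2)\zeta_i^2\le2S^*,\qquad \sum_i(F_{i+1}^2-Z_i^2)\le2S . \tag{12}$$

We claim that for each $i$,

$$\frac{4\theta v_i^2}{1-q_i^2}\le F_{i+1}^2-Z_i^2+\theta(1+\theta)(d_{i+1}^2-d_i^2). \tag{13}$$

Drop the subscript $i$ from $p,q,n,\chi,v,Z$, write $F=F_{i+1}$, and let $h=2-\varepsilon p$. Direct expansion gives

$$h-\varepsilon q=1+\theta,\qquad h^2+\varepsilon^2(1-q^2)+4\theta=2(1+\theta)h,$$

$$\frac h{1-q^2}=\frac1p+\frac\theta{1+q}\le\frac1p+\frac\theta n .$$

We also have $F^2-Z^2=(1-q^2)F^2-2\varepsilon qvF-\varepsilon^2v^2$ and $(1-q^2)F^2\ge2hvF-h^2v^2/(1-q^2)$. Together these give

$$F^2-Z^2-\frac{4\theta v^2}{1-q^2}\ge2(1+\theta)\,v\Big[F-v\Big(\frac1p+\frac\theta n\Big)\Big]. \tag{14}$$

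By (10d) and convexity, $d_i^2\le(1-n)d_{i+1}^2+v^2/n$. Therefore

$$d_{i+1}^2-d_i^2\ge nd_{i+1}^2-\frac{v^2}n\ge2v\Big[d_{i+1}-\frac vn\Big]. \tag{15}$$

Add $\theta(1+\theta)$ times (15) to (14). The right side becomes

$$2(1+\theta)\,v\Big[F+\theta d_{i+1}-v\Big(\frac1p+\frac{2\theta}n\Big)\Big],$$

which is nonnegative by (10c) and Lemma 1. This proves (13).

When (13) is summed over $i$, the $d$ terms telescope to $-\theta(1+\theta)d_0^2\le0$. By (12), $\sum_iv_i^2/(1-q_i^2)\le S/(2\theta)$. Cauchy–Schwarz in (11) now yields

$$S-S^*\le\varepsilon\sqrt{SS^*/\theta}.$$

With $x=\sqrt{S/S^*}$, this reads $x-1/x\le\theta^{-1/2}-\theta^{1/2}$. Since $x-1/x$ is increasing, $x^2\le1/\theta=1+r$. ∎

*Proof of Theorem 2.* Let $\pi_3(t)$ be the probability that $\mathrm{RWL}^+$ is in state 3. Since $u_2\le u_4$ and the terminal charge is nonnegative, $J\le\int_0^T(u_4-\pi_3H)\,dt$. Subtracting (6),

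$$J-J^*\le\int_0^T(u_4-G)\,dt-\int_0^T\pi_3(H-D)\,dt+\int_0^T(\pi^*-\pi_3)D\,dt . \tag{16}$$

Within a sojourn, a read tick followed by a write tick always leaves the lock in state 3. Hence, in sojourn $i$,

$$\pi_3\ge p(L_i-\tau),\qquad \pi^*-\pi_3\le m(L_i-\tau). \tag{17}$$

*First integral.* We have $u_4=F+\varepsilon r+\theta\delta$. Integrating the last equation of (7) gives $\sigma\int_0^T\delta\,dt=T-B(0)\le T$. By (5) and (9), the integral of $F-G$ over sojourn $i$ is

$$f_i(F_{i+1}-G_{i+1})+r\varepsilon\tilde p_iB(t_{i+1}).$$

By (10a) and (10b), $\sum_i\varepsilon\tilde p_iB(t_{i+1})\le\sum_i(F_{i+1}-Z_i)\le\Phi$. So the first integral is at most $S-S^*+r\Phi+rT$.

*Second integral.* By (8), together with $u_2\ge G$ and $D\ge p$,

$$\dot H-\dot D=\sigma(u_2-G)+D-\sigma(H-D)\ge p-\sigma(H-D).$$

The function $r\tilde p$ solves the corresponding equality, and both it and $H-D$ vanish at $\tau=0$. Thus $H-D\ge r\tilde p(\tau)$. By (17) and (3), sojourn $i$ contributes at least

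$$r\int_0^{L_i}\big[1-q(L_i-\tau)-q(\tau)-\chi(\tau)\big]\,d\tau=r(L_i-2f_i-r\tilde p_i)\ge r\big(L_i-(2+\varepsilon)f_i\big).$$

So the second integral is at least $rT-(2+\varepsilon)r\Phi$.

*Third integral.* Use (5), (17), $\int_0^{L_i}m=rp_i$ and $m\le r$. Sojourn $i$ contributes at most $rp_i+rp_iG_{i+1}$. By (3) and (6), the total is at most $(1+\theta)r\Phi$.

Inserting these three bounds in (16) and applying Lemma 2,

$$J-J^*\le S-S^*+5r\Phi\le rS^*+5r\Phi . \tag{18}$$

It remains to compare $S^*$ with $J^*$. By (5) and (6), the contribution of sojourn $i$ to $J^*$ is affine in $G_{i+1}$, with slope at least $f_i-p_i$. Its value at $G_{i+1}=0$ is half the mean sum of squared gaps within the sojourn. The first gap has mean $f_i$, so this value is at least $f_i^2/2$. By (6), $J^*\ge S^*-\Phi$, and (4) follows from (18).

Since $\Phi\le T$, (4) gives the first bound of the theorem.

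For the second, (3) gives $\Phi\le\int_0^T(1-\pi^*)\,dt+rT$. Under AR, the time to the next delivery is at least a read time, plus a write time if $t$ is invalid. Truncation at $T$ removes at most $\mathrm E[(W+R)^2]/2$ from the integrated mean of this lower bound. Hence $\Phi\le J^*+\mathrm E[(W+R)^2]/2$, and (4) gives $J\le(1+7r)J^*+O(1)$.

The constants do not depend on the trajectory. For a random trajectory, we take expectations before letting $T\to\infty$. ∎

### E. RCU and RWL: Lower Bounds

Poisson moves already show that the factor in Theorem 2 is optimal.

**Theorem 3.** *Let the moves be Poisson of rate $\rho$, and let $P$ be causal and non-interrupting. Then:*

*(a) $\Delta_P\ge\Delta^*+\rho r^2-r\omega$.*

*(b) If $P$ is one-shot, $\Delta_P\ge\Delta^*+\rho r(r+\ell)-r\omega$.*

*(c) If $P$ is non-waiting, $\Delta_P\ge\Delta^*+\dfrac{\rho(1+\rho)}{\sigma(\beta+\sigma)}$.*

*These bounds also hold with $\liminf$ in the definition of $\Delta_P$.*

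*Proof.* Validity is a two-state Markov process driven by the moves and the write clock. After a move, it is invalid with probability at least $\omega$ at any later time chosen independently of these two processes.

Fix $s$, and let $s'$ be the next app arrival. A *trial* begins whenever a read starts at a valid time at or after $s'$. A trial also begins at $s'$ if a read is then in progress that started at a valid time and has seen no move. A trial succeeds if a read tick comes before the next move, and it fails at that move otherwise. Every delivery after $s'$ ends a successful trial.

By causality, each trial has an exponential length of rate $\sigma+\rho$ and succeeds with probability $\sigma/(\sigma+\rho)$, independently of the past. Up to the first success, the trials have mean total length $r$, and the mean number of failures is $\rho r$.

Each failure is followed by a *recovery period* in which no trial can begin. Let $K$ be its mean length.

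- In case (a), recovery lasts until the next read tick, and then until the first valid time. So $K\ge r+\omega$.
- In case (b), it lasts until the next read tick, then the next app arrival, and then the first valid time. So $K\ge r+\ell+\omega$.
- In case (c), it lasts until an app arrival or a read tick falls at a valid time. The calculation in Theorem 1, with $\beta+\sigma$ in place of $\sigma$, gives $K=1+(1+\rho)/(\beta+\sigma)$.

If $s'$ is invalid, the first trial must also wait for a write tick. All these intervals are disjoint. By the strong Markov property, $V(s)$ is at least a random variable whose mean is at least

$$\ell+\omega+r+\rho rK=\Delta^*+\rho r(K-1).$$

If the primitive stops starting trials, then $V(s)=\infty$, and we complete the sequence with independent dummy trials and recoveries.

This lower-bounding variable is stochastically dominated by an integrable variable that does not depend on $s$. The truncation in (1) therefore costs $o(T)$. Substituting the three values of $K$ and using $\rho(1-\omega)=\omega$ completes the proof. ∎

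By (2), $\Delta^*\sim\rho r$ as $\rho\to\infty$. Suppose that a causal non-interrupting primitive satisfies $\Delta_P\le c\,\Delta^*+C$ on all trajectories, with $c$ and $C$ depending only on $\sigma$ and $\beta$. Then $c\ge1+1/\sigma$. For a one-shot primitive, $c\ge1+1/\sigma+1/\beta$. For a non-waiting primitive, no such constants exist.

The last conclusion survives any fixed speedup of reads and writes, because (c) remains quadratic in $\rho$ after time is rescaled.

The separation can also be infinite on a single random trajectory. Draw $\rho$ once from a law with finite mean and infinite variance. By (c) and Fatou's lemma, every causal non-waiting primitive has infinite average age. The mean waits in Theorem 1 give $\Delta^*\le\ell+1+r(1+\mathrm E[\rho])$, so $\Delta_{\mathrm{RWL}^+}$ is finite by Theorem 2.

### F. RWL: Age Analysis for Poisson Moves

In the setting of [1], no additive term is needed, and the unmodified lock can be treated as well.

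**Theorem 4.** *Let the moves be Poisson of rate $\rho$. Set $k=r+\ell$ for $P=\mathrm{RWL}$ and $k=r$ for $P=\mathrm{RWL}^+$. Then*

$$\Delta_P\le\Delta^*+\rho rk+(1+k)r\omega\le(1+k)\Delta^* ,$$

*and $\Delta_P/\Delta^*\to1+k$ as $\rho\to\infty$.*

*Proof.* Let $U_j$ be the mean time to the next delivery from state $j$, and let $K=U_4-U_3$. First-step analysis gives $U_2=1+U_3$ and $U_3=r+\rho rK$. Reaching state 3 from state 4 takes a read tick, then an app arrival (for RWL only), and then at most one write time. So $K\le1+k$.

Start the chain in its stationary law $(\bar\pi_j)$. Let $P_j$ be the probability of state $j$ just after the next app arrival. By (1),

$$\Delta_P=\ell+r+\rho rK+P_2+KP_4 . \tag{19}$$

Until that arrival, the state probabilities $x_j$ evolve with the arrival transitions removed. For RWL, state 3 then receives probability only from state 2, and state 2 receives none. Hence $x_2\le\bar\pi_2$, which gives $x_3\le\bar\pi_3$ and then $x_4\le\bar\pi_4$. For $\mathrm{RWL}^+$, $x_j=\bar\pi_j$.

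The probability $z=x_1+x_2+x_4$ satisfies $z'=\rho(1-z)-(z-x_4)$. It starts at its stationary value $\bar z=(\rho+\bar\pi_4)/(1+\rho)$, so $z\le\bar z\le\omega+\bar\pi_4$. Balance at state 4 gives $\bar\pi_4=\rho r\bar\pi_3\le\rho r(1-\bar z)\le r\omega$. Therefore

$$P_2+KP_4\le(P_2+P_4)+kP_4\le\omega+(1+k)r\omega .$$

With (2) and (19), this proves the first inequality.

The second holds because $r\le k$ and $\omega\le1$ give $(1+k)r\omega\le k(\omega+r)$. The limit follows from Theorem 3(a) and (b). ∎

Theorems 3 and 4 also show that, at every Poisson move rate, each lock is within $(2+k)r\omega$ of the best causal primitive in its class. The class is the non-interrupting primitives for $\mathrm{RWL}^+$ and the one-shot primitives for RWL.

## V. Numerical Results

For $\mathrm{RWL}^+$ we have $K=1+r$, and $(\bar\pi_2,\bar\pi_3,\bar\pi_4)$ is proportional to $(\rho,1,\rho r)$. So (19) becomes

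$$\Delta_{\mathrm{RWL}^+}=\ell+r+\rho r(1+r)+\frac{\rho(1+r+r^2)}{1+\rho(1+r)} .$$

Table I evaluates this formula, (2), Theorem 3(c) and Theorem 4.

**Table I. Average age under Poisson moves, with $\sigma=\beta=10$.**

| $\rho$ | Optimum $\Delta^*$ | $\mathrm{RWL}^+$ | RWL of [1] | Causal non-waiting, including RCU |
|---|---|---|---|---|
| 0.1 | 0.301 | 0.311 | ≤ 0.314 | ≥ 0.301 |
| 1 | 0.800 | 0.839 | ≤ 0.880 | ≥ 0.810 |
| 10 | 2.109 | 2.225 | ≤ 2.419 | ≥ 2.659 |
| 100 | 11.19 | 12.20 | ≤ 13.31 | ≥ 61.69 |

The evaluations in [1] cover $\rho\le0.1$. Throughout that range, at $\sigma=\beta=10$, their RWL is within $4.3\%$ of the optimum. A larger gain there, such as RCU obtains from a cheaper read, must come from faster operations.

At these speeds, the quadratic term in Theorem 3(c) becomes significant only when moves are more frequent than write completions. It describes overload and lies outside the range plotted in [1].

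## VI. Conclusion

With exponential operation times, the competitive factor forced by uninterruptible reads is exactly $1+1/\sigma$, and a lock with a resending reader attains it for arbitrary moves. Under Poisson moves, discarding the app update after each read raises the factor by exactly $1/\beta$. A reader that cannot wait for the end of a write has no finite factor.

Two extensions remain unproved. We do not know whether the additive term in the first bound of Theorem 2 can be removed for all trajectories. We also do not know whether the factor $1+1/\sigma+1/\beta$ for the one-shot lock holds beyond Poisson moves.

Theorem 2 does not extend to all operation times. Suppose that reads and writes take exactly one time unit, and that after time $0$ the moves occur at $4j+1.5$ and $4j+3.75$ for $j\ge0$. If the writer holds the lock at time $0$, every read of $\mathrm{RWL}^+$ contains a move, while AR delivers once per period. It would be useful to know whether a randomized lock can recover a guarantee in this case, and how the factors change when the reader may cache an address.
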